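\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\xx}{\mathcal X}
\newcommand{\hh}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\FT}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\xt}{\tilde x}
\newcommand{\Wt}{\widetilde W^{\beta}}
\newcommand{\Ahat}{\widehat A}
\newcommand{\fhat}{\widehat f}
\newcommand{\ghat}{\widehat g}
\newcommand{\phat}{\widehat p}
\newcommand{\Zhat}{\widehat Z}
\newcommand{\psample}{p_{\mathrm{sample}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Lipt}{\widetilde{\operatorname{Lip}}}
\newcommand{\erf}{\operatorname{erf}}

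\title{A Short Proof of the Sampling Guarantees for PSD Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical computations often require independent samples from a density that
can be evaluated only up to a constant. Marteau-Ferey, Bach and Rudi showed that
fitting a Gaussian positive semi-definite (PSD) model, and sampling from the fit,
gives total variation error $O(\eps)$ from about $\eps^{-2-d/\beta}$ evaluations,
for densities of smoothness $\beta$ in dimension $d$. We give a short proof of
this theorem, with the same estimator, parameters and number of evaluations, and
a slightly weaker condition on the number of centers. A single Taylor expansion
controls both the compression of the model and the statistical error. Fill
distances and inequalities for functions with scattered zeros are replaced by the
fact that a polynomial is not too small on half of a cube. The same lemmas cover
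the rank one variant of the method, for which we correct the number of
evaluations when $\beta<d/2$.
\end{abstract}

\section{Introduction}

Independent and identically distributed (i.i.d.) samples are the input of many
methods in statistics and machine learning, yet the target density is often
available only through un-normalized evaluations. Marteau-Ferey, Bach and Rudi
\cite{MBR} proposed to fit a Gaussian PSD model \cite{MBR20,RC} to such
evaluations and to sample from it by recursive bisection. Their main result
\cite[Proposition 1 and Theorem 3]{MBR} states that, up to logarithms,
$\eps^{-2-d/\beta}$ evaluations and $\eps^{-d/\beta}$ random centers give total
variation error $O(\eps)$.

Their proof rests on the theory of Rudi and Ciliberto \cite{RC}. The density is
approximated by an operator on the Gaussian reproducing kernel Hilbert space
(RKHS), using Theorem D.4 of \cite{RC}. This operator is compressed onto the
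centers, using Theorems C.3 and C.4 of \cite{RC} and a fill distance bound from
\cite{Vacher}. The statistical error is then bounded by adapting Theorem E.2 and
Lemmas E.3--E.5 of \cite{RC}. The compression is the delicate step, as it requires
exponential estimates from scattered data approximation \cite{Wendland,RZ}. We
know of no shorter proof, and recent work on PSD models \cite{BCR} builds on the
same theory.

In this work, we reduce the analysis to polynomials of degree $O(\log(1/\eps))$ on
cubes whose side is the width of the kernel. We make the following contributions.
\begin{enumerate}
\item[(1)] We prove the main theorem of \cite{MBR} in full
(Section~\ref{sec:general}), including the guarantees for the sampling algorithm
(Section~\ref{sec:sampling}). The analysis of the estimator takes five short
lemmas and uses none of the results listed above. Beyond basic RKHS and Fourier
theory, we quote only the Sobolev extension theorem and Bernstein's inequality in
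a Hilbert space.
\item[(2)] We use the same lemmas to analyze the rank one method of \cite{MBR}
(Section~\ref{sec:rankone}). For $\beta\ge d/2$ we recover the whole of its
guarantee. For $\beta<d/2$ we show that the number of evaluations stated there is
too small, and give one that is optimal up to logarithms.
\end{enumerate}

Several ingredients have precedents. The plan of smoothing, projecting and
comparing objective values is that of \cite{RC}. Bounding kernel interpolation
errors by local polynomials and norming sets is classical \cite{MN,Wendland}, and
Karvonen and Oates \cite{KO} give a short polynomial argument for the Gaussian
kernel in dimension one and on product grids. Taylor expansions bound the
effective dimension of this kernel in \cite{ABRN}. Lemma~\ref{lm:half} is a weak
Remez inequality \cite{BG}, proved by averaging $\log|P|$ as for the Mahler
measure \cite{Mahler}. The net argument of Lemma~\ref{lm:zeros} is standard, and
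appears in nearly the same form in \cite[Theorem 5.1]{DP}. Our contribution is to
combine these tools so that they reach the parameters of \cite{MBR}, logarithms
included.

\section{Background on PSD models}\label{sec:background}

For $\sigma>0$, let $k_\sigma(x,y)=e^{-\sigma|x-y|^2}$ and let $\hh_\sigma$ be its
RKHS on $\R^d$. Fix $\tau>0$ and distinct centers $\xt_1,\dots,\xt_m$. The matrix
$K=(k_\tau(\xt_i,\xt_j))_{ij}$ is positive definite. For $a\in\R^m$ and a
symmetric $m\times m$ matrix $A$, set
\[
g_a(x)=\sum_i a_ik_\tau(x,\xt_i),\qquad
f_A(x)=\sum_{i,j}A_{ij}k_\tau(x,\xt_i)k_\tau(x,\xt_j),
\]
and $\|A\|_K=\|K^{1/2}AK^{1/2}\|_F$. A \emph{Gaussian PSD model} is a function
$f_A$ with $A$ in the cone $\mathbb S^m_+$ of positive semi-definite matrices. It
is non-negative. In rank one, $f_{aa^\top}=g_a^2$ and
$\|aa^\top\|_K=a^\top Ka=\|g_a\|_{\hh_\tau}^2$.

\subsection{Properties used in the proof}

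\paragraph{RKHS norm.}
Write $\phi(x)=k_\tau(x,\cdot)$ and
$M_A=\sum_{ij}A_{ij}\phi(\xt_i)\otimes\phi(\xt_j)$. In the orthonormal basis
$\sum_j(K^{-1/2})_{ij}\phi(\xt_j)$, $i\le m$, of the span of the $\phi(\xt_j)$,
the matrix of $M_A$ is $K^{1/2}AK^{1/2}$. We have
$f_A(x)=\langle M_A,\phi(x)\otimes\phi(x)\rangle$, and $\phi\otimes\phi$ is a
feature map for $k_\tau^2=k_{2\tau}$. Therefore
\begin{equation}\label{eq:norm}
\|f_A\|_{\hh_{2\tau}}\le\|A\|_K .
\end{equation}

\paragraph{Lipschitz constants.}
Let $\Lip_\infty$ be the Lipschitz constant for the $\ell^\infty$ norm on $\R^d$.
Since $\|\phi(x)\|=1$ and
$\|\phi(x)-\phi(y)\|^2=2-2k_\tau(x,y)\le2\tau|x-y|^2$,
\begin{equation}\label{eq:lip}
\begin{aligned}
\Lip_\infty(f_A)&\le\Lipt(A):=\sqrt{8\tau}\,d\,\|K^{1/2}AK^{1/2}\|_{\rm op},\\
\Lip_\infty(|g_a|)&\le\Lipt(a):=\sqrt{2\tau}\,d\,\|g_a\|_{\hh_\tau}.
\end{aligned}
\end{equation}

\paragraph{Integration.}
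Each of the $m^2$ terms of $f_A$ is a product of $d$ one-dimensional Gaussians.
Integrating $f_A$ over a hyper-rectangle thus takes $2dm^2$ calls to $\erf$.

\section{Sampling from a PSD model}\label{sec:sampling}

Let $f$ be a PSD model, write $I(Q)=\int_Qf$, and let $Q$ be a bounded
hyper-rectangle with $I(Q)>0$. The aim is to sample from
$p_Q=f\mathbf 1_Q/I(Q)$. Our theorems, propositions and assumptions carry the same
numbers as their counterparts in \cite{MBR}.

\paragraph{The algorithm of \cite{MBR}.}
On input $(Q,N,\rho)$, run the following recursion, then shuffle its output
uniformly at random.
\begin{enumerate}
\item If $N=0$, or if every side of $Q$ is at most $\rho$, return $N$ independent
uniform points of $Q$.
\item Otherwise, bisect the first longest side of $Q$ to get $Q_1,Q_2$. Draw
$N_1$ from the binomial law with parameters $N$ and $I(Q_1)/I(Q)$. Concatenate
the outputs of the recursion on $(Q_1,N_1,\rho)$ and $(Q_2,N-N_1,\rho)$.
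\end{enumerate}

\paragraph{Guarantees.}
Call \emph{leaves} the rectangles obtained by bisecting until all sides are at
most $\rho$. Let $p_{Q,\rho}$ be the density equal on each leaf to the average of
$p_Q$ over that leaf. We compare densities by $d_{TV}(p,p')=\|p-p'\|_{L^1}$, by
$H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ and by the Wasserstein distance
$\mathbb W_1$. The next two results are proved in Appendix~\ref{app:sampling}.

\begin{theorem}[Law of the output]\label{thm:law}
The algorithm returns $N$ i.i.d.\ samples from $p_{Q,\rho}$. It computes at most
$1+ND$ integrals, where $D=\sum_k\max(0,\lceil\log_2(\ell_k/\rho)\rceil)$ and
$\ell_1,\dots,\ell_d$ are the sides of $Q$.
\end{theorem}

\begin{theorem}[Discretization error]\label{thm:variation}
We have $\mathbb W_1(p_Q,p_{Q,\rho})\le\sqrt d\,\rho$ and
\[
d_{TV}(p_Q,p_{Q,\rho})\le\frac{|Q|}{I(Q)}\Lip_\infty(f)\,\rho,\qquad
H(p_Q,p_{Q,\rho})\le\sqrt{\frac{|Q|}{I(Q)}}\Lip_\infty(\sqrt f)\,\rho .
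\]
\end{theorem}

\paragraph{Choice of $\rho$.}
The adaptive widths of \cite{MBR}, for $f=f_A$ and $f=g_a^2$ respectively, are
\[
\rho^{TV}_\eps=\frac{I(Q)\,\eps}{|Q|\,\Lipt(A)},\qquad
\rho^{H}_\eps=\frac{\sqrt{I(Q)}\,\eps}{\sqrt{|Q|}\,\Lipt(a)} .
\]
By Theorem~\ref{thm:variation} and \eqref{eq:lip}, for every $\rho>0$,
\begin{equation}\label{eq:rho}
d_{TV}(p_Q,p_{Q,\rho})\le\eps\rho/\rho^{TV}_\eps,\qquad
H(p_Q,p_{Q,\rho})\le\eps\rho/\rho^H_\eps .
\end{equation}
Both widths are at most $\eps$ when $\tau\ge1$, because
$f_A\le\|M_A\|_{\rm op}$.

\section{Sampling from a smooth density using PSD models}

We now fit a PSD model to a probability density $p$ on $\xx=(-1,1)^d$, and run
the algorithm on the fit with $Q=\xx$ and $N\ge1$. We write $\psample$ for the
common density of the resulting samples.

\paragraph{Assumptions.}
Let $\beta\ge1$ be an integer, and let $\Wt=W_2^\beta(\xx)\cap L^\infty(\xx)$ with
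the sum of the two norms.

\begin{assumption}[Square]\label{asm:square}
$p=q^2$ with $q\in\Wt$, and we can evaluate an unknown non-zero multiple $g_p$
of $q$.
\end{assumption}

\begin{assumption}[Sum of squares]\label{asm:sos}
$p=\sum_jq_j^2$ for finitely many $q_j\in\Wt$, and we can evaluate an unknown
positive multiple $f_p$ of $p$. Let $S=\|p\|_{\mathrm{sos},\xx,\beta}$ be the
infimum of $\sum_j\|q_j\|_{\Wt}^2$ over these decompositions.
\end{assumption}

Observe that $p\le S$ almost everywhere, and that $S\ge\int p=1$.

\paragraph{Parameters.}
The evaluation points $x_1,\dots,x_n$ and the centers $\xt_1,\dots,\xt_m$ are
independent and uniform on $\xx$. Throughout, $C$, $C_1$, $C_2$ and $c$ are
positive constants depending only on $d$ and $\beta$, and $C,c$ may change from
line to line. For $0<\eps\le1/e$ and $\delta\in(0,1]$, both methods use
\begin{equation}\label{eq:m}
\tau=\eps^{-2/\beta},\qquad
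m\ge C_1\eps^{-d/\beta}\Big(\log^{d+1}\tfrac1\eps+\log\tfrac1\delta\Big),
\end{equation}
where $C_1$ is fixed in Lemma~\ref{lm:zeros}. The condition used in \cite{MBR},
which has the form $m\ge C\eps^{-d/\beta}\log^d(C/\eps)\log(C/(\eps\delta))$,
implies this one.

\paragraph{Idea of the proof.}
On a cube of side $\tau^{-1/2}$, a function of unit norm in $\hh_\tau$ or
$\hh_{2\tau}$ is within $(C/s)^{s/2}$ of a polynomial of degree less than $s$.
Taking $s$ of order $\log(1/\eps)$ leaves $O(\eps^{-d/\beta}s^d)$ degrees of
freedom on $\xx$, and this determines $n$. Each polynomial is at least $e^{-Cs}$
times its maximum on half of the cube. A union bound over a net then shows that
about $s^{d+1}$ random centers per cube control all polynomials up to a factor
$e^{Cs}$, and this determines $m$. The Taylor remainder is small enough to absorb
that factor.

\subsection{The general method}\label{sec:general}

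The estimator of \cite{MBR} is the unique solution of the strictly convex problem
\begin{equation}\label{eq:sdp}
\Ahat=\operatorname*{argmin}_{A\in\mathbb S^m_+}\
\int_\xx f_A^2-2\sum_{i=1}^nf_p(x_i)f_A(x_i)+\lambda\|A\|_K^2 .
\end{equation}
Set $\fhat=f_{\Ahat}$, $\Zhat=\int_\xx\fhat$ and $\phat=\fhat/\Zhat$. The
following two statements form the main result. They are proved in
Appendix~\ref{app:general}.

\begin{proposition}[Error of $\phat$]\label{prop:general}
Under Assumption~\ref{asm:sos}, there is $\eps_0\in(0,1/e]$ depending only on
$d,\beta,S$ with the following property. Let $\eps\le\eps_0$ and
$\delta\in(0,1]$, assume \eqref{eq:m}, and take
\begin{equation}\label{eq:n}
\lambda=\eps^{2+2d/\beta},\qquad
n\ge\eps^{-2-d/\beta}\log^d\tfrac1\eps\,\log\tfrac2\delta .
\end{equation}
With probability at least $1-2\delta$, we have $\Zhat>0$,
\[
d_{TV}(\phat,p)\le CS\eps\qquad\text{and}\qquad
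\|\Ahat\|_K/\Zhat\le CS\eps^{-d/\beta}.
\]
\end{proposition}

\begin{theorem}[Error of $\psample$]\label{thm:main}
On the event of Proposition~\ref{prop:general}, we have
$\rho^{TV}_\eps\ge\eps^{1+(d+1)/\beta}/(CS)$. For either
$\rho=\eps^{1+(d+1)/\beta}$ or $\rho=\rho^{TV}_\eps$, the algorithm returns $N$
i.i.d.\ samples from a density satisfying
\[
d_{TV}(p,\psample)\le CS\eps,
\]
using $O(Nm^2\log(1/\rho))$ calls to $\erf$. When $m$ is of the order of its lower
bound, here or in \cite{MBR}, this number is
\begin{equation}\label{eq:cost}
O\Big(N\eps^{-2d/\beta}\log^{2d+1}\tfrac1\eps\,\log^2\tfrac1{\eps\delta}\Big),
\end{equation}
with constants depending only on $d,\beta,S$.
\end{theorem}

\subsection{The rank one method}\label{sec:rankone}

Write $\|u\|_n^2=\frac1n\sum_iu(x_i)^2$. The second estimator of \cite{MBR} is
the function $\ghat$ that minimizes
\begin{equation}\label{eq:ls}
\|g_a-g_p\|_n^2+\lambda\|g_a\|_{\hh_\tau}^2
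\end{equation}
among the $g_a$, and now $\phat=\ghat^{\,2}/\int_\xx\ghat^{\,2}$. The following
results, proved in Appendix~\ref{app:rankone}, are not needed for
Theorem~\ref{thm:main}.

\begin{proposition}[Error of $\phat$ in rank one]\label{prop:rankone}
Under Assumption~\ref{asm:square}, let $R=\|q\|_{\Wt}$. There are a constant
$C_2$, and $\eps_0\in(0,1/e]$ depending only on $d,\beta,R$, with the following
property. Let $\eps\le\eps_0$ and $\delta\in(0,1]$, assume \eqref{eq:m}, and take
\begin{equation}\label{eq:n1}
\lambda=\eps^{2+d/\beta},\qquad
n\ge C_2\eps^{-d/\beta}\log^{3d}\tfrac1\eps\,\log\tfrac1{\eps\delta}.
\end{equation}
With probability at least $1-3\delta$, we have $H(\phat,p)\le CR\eps$ and
$\|\ghat\|_{\hh_\tau}/\|\ghat\|_{L^2(\xx)}\le CR\eps^{-d/(2\beta)}$.
\end{proposition}

\begin{theorem}[Error of $\psample$ in rank one]\label{thm:rankone}
On this event, $\rho^H_\eps\ge\eps^{1+(d+2)/(2\beta)}/(CR)$. For either
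$\rho=\eps^{1+(d+2)/(2\beta)}$ or $\rho=\rho_\eps^H$, we have
$H(p,\psample)\le CR\eps$. The cost is as in Theorem~\ref{thm:main}, with $R$ in
place of $S$.
\end{theorem}

In \cite{MBR}, these conclusions are stated for
$n\ge C_\nu\eps^{-2\nu}\log(8/\delta)$ and any $\nu>\min(1,d/(2\beta))$. Condition
\eqref{eq:n1} covers every $\nu>d/(2\beta)$, which is the entire range when
$\beta\ge d/2$. For $1<\nu<d/(2\beta)$ the conclusions fail, whatever the
estimator (Appendix~\ref{app:lower}).

\section{Extensions and open questions}

We have shown that the guarantees for sampling with PSD models follow from local
polynomial approximation. Lemmas~\ref{lm:zeros} and~\ref{lm:noise} use the kernel
only through its boundedness and Lemma~\ref{lm:taylor}, so they apply to other
kernels with the same Taylor estimate. We have not optimized the constants, which
grow quickly with $d$. For the rank one method, we do not know the best
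logarithmic factor in \eqref{eq:n1}, and we leave the endpoint $\nu=d/(2\beta)>1$
undecided.

\appendix
\section*{Organization of the appendices}
Appendix~\ref{app:notation} fixes notation and states the two results that we
quote. Appendix~\ref{app:rkhs} approximates a Sobolev function by Gaussians with
random centers. Appendix~\ref{app:sampling} treats the sampling algorithm, and
Appendix~\ref{app:general} completes the proof of the main theorem.
Appendix~\ref{app:rankone} concerns the rank one method.

\section{Notation and standard results}\label{app:notation}

We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the Lebesgue norms
on $\xx$. Always $\eps\le1/e$, and
\[
\tau=\eps^{-2/\beta},\qquad L=\log(1/\eps)\ge1,\qquad \gamma=\eps^{1+d/\beta}.
\]

\paragraph{The Gaussian RKHS.}
Normalize the Fourier transform by
$u(x)=\int\FT u(\omega)e^{i\omega\cdot x}d\omega$. The transform of
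$k_\sigma(\cdot,0)$ is the density
$\mu_\sigma(\omega)=(4\pi\sigma)^{-d/2}e^{-|\omega|^2/(4\sigma)}$ of
$\mathcal N(0,2\sigma I)$, and
\begin{equation}\label{eq:fourier}
\|u\|_{\hh_\sigma}^2=\int_{\R^d}|\FT u|^2/\mu_\sigma .
\end{equation}

\begin{fact}[Extension {\cite[Chapter VI, Theorem 5]{Stein}}]\label{fact:ext}
There is a linear extension operator from $\xx$ to $\R^d$ that is bounded both
from $W_2^\beta(\xx)$ to $W_2^\beta(\R^d)$ and from $L^\infty(\xx)$ to
$L^\infty(\R^d)$.
\end{fact}

\begin{fact}[Bernstein's inequality {\cite{Pinelis}, \cite[Lemma 2]{SZ}}]
\label{fact:bern}
Let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a separable Hilbert space, with
$\|\zeta\|\le U$ almost surely. With probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_i\zeta_i-\E\zeta\Big\|\le\frac{2U\log(2/\delta)}n
+\sqrt{\frac{2\,\E\|\zeta\|^2\log(2/\delta)}n}.
\]
\end{fact}

\section{The Gaussian RKHS and local polynomials}\label{app:rkhs}

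Partition $\xx$ into $B=\lceil2\sqrt\tau\rceil^d\le3^d\eps^{-d/\beta}$ equal
cubes, called \emph{cells}. Their side is at most $\tau^{-1/2}$. Put
\[
s=\big\lceil L\max(2de^{12d+3},\,1+d/\beta)\big\rceil\le CL,\qquad t=e^{-6ds}.
\]
Let $\PP$ be the space of real polynomials of total degree less than $s$, so that
$\dim\PP\le s^d$. Let $V$ be the space of functions on $\xx$ that agree on each
cell with an element of $\PP$. Then $\dim V\le C\eps^{-d/\beta}L^d$.

\subsection{Taylor expansion}

\begin{lemma}\label{lm:taylor}
If $\sigma\le2\tau$ and $u\in\hh_\sigma$, there is $v\in V$ with
$\sup_\xx|u-v|\le t\gamma\|u\|_{\hh_\sigma}$.
\end{lemma}

\begin{proof}
Assume $\|u\|_{\hh_\sigma}=1$. On each cell, let $v$ be the Taylor polynomial of
$u$ of degree $s-1$ at the midpoint. The vector $y$ from the midpoint to any point
of the cell satisfies $|y|^2\le d/(4\tau)$. By \eqref{eq:fourier} and
Cauchy--Schwarz, everywhere on $\R^d$,
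\[
|(y\cdot\nabla)^su|^2\le\int(y\cdot\omega)^{2s}\mu_\sigma(\omega)\,d\omega
=(2\sigma|y|^2)^s(2s-1)!!\le(2d)^ss!.
\]
By the choice of $s$, the Taylor remainder is at most
\[
\big((2d)^s/s!\big)^{1/2}\le(2ed/s)^{s/2}\le e^{-(6d+1)s}\le t\gamma.\qedhere
\]
\end{proof}

\subsection{Functions that vanish at random centers}

\begin{lemma}\label{lm:half}
Let $Q$ be a cell and let $P\in\PP$ satisfy $\sup_Q|P|=1$. Then $|P|\ge t$ on at
least half of the volume of $Q$.
\end{lemma}

\begin{proof}
Rescale so that $Q=[0,1]^d$. For $x,y\in[0,1]$ and $z\in\mathbb C$ with
$\operatorname{Re}z\ne y$, we have
$|x-z|\le|y-z|\,(1+|y-\operatorname{Re}z|^{-1})$. Take logarithms and integrate in
$y$. Since $\log(1+r)\le\sqrt r$ and
$\int_0^1|y-\operatorname{Re}z|^{-1/2}dy\le2\sqrt2<3$,
\[
\log|x-z|\le3+\int_0^1\log|y-z|\,dy .
\]
Summing over the roots, every univariate polynomial $F$ of degree less than $s$
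satisfies $\log|F(x)|\le3s+\int_0^1\log|F|$, where $\log0=-\infty$. Apply this to
each of the $d$ variables of $P$ in turn, starting from a point where $|P|=1$.
This gives $\int_Q\log(1/|P|)\le3ds$. The integrand is non-negative, so by
Markov's inequality it exceeds $6ds$ on at most half of $Q$.
\end{proof}

\begin{lemma}\label{lm:zeros}
Assume \eqref{eq:m} with $C_1$ large enough. With probability at least $1-\delta$,
every $h\in\hh_\tau$ that vanishes at all centers satisfies
$\|h\|_\infty\le3\gamma\|h\|_{\hh_\tau}$.
\end{lemma}

\begin{proof}
For each cell $Q$, choose a maximal $t/2$-separated subset of the unit sphere of
$\PP$ for the norm $\sup_Q|\cdot|$. It is a $t/2$-net, and by comparing volumes it
has at most $(1+4/t)^{s^d}\le\exp(8ds^{d+1})$ elements. For each element $P$,
Lemma~\ref{lm:half} shows that a given center falls in
$\{x\in Q:|P(x)|\ge t\}$ with probability at least $1/(2B)$. Hence all these sets
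contain a center, except with probability at most
\[
B\exp\big(8ds^{d+1}-m/(2B)\big)\le\delta .
\]
The last inequality follows from \eqref{eq:m}, since $s\le CL$ and
$B\le C\eps^{-d/\beta}$. On this event, approximation by the nets gives
\begin{equation}\label{eq:norming}
\sup_Q|P|\le\frac2t\max_{i:\,\xt_i\in Q}|P(\xt_i)|
\qquad\text{for all cells $Q$ and all }P\in\PP .
\end{equation}
Now let $h$ vanish at the centers, with $\|h\|_{\hh_\tau}=1$, and take $v$ from
Lemma~\ref{lm:taylor}. Then $|v|\le t\gamma$ at the centers, so $|v|\le2\gamma$ on
$\xx$ by \eqref{eq:norming}. Thus $|h|\le2\gamma+t\gamma\le3\gamma$.
\end{proof}

\subsection{Approximation of a Sobolev function}

\begin{lemma}\label{lm:approx}
On the event of Lemma~\ref{lm:zeros}, for every $q\in\Wt$ there is $a\in\R^m$ such
that, with $R=\|q\|_{\Wt}$,
\[
\|g_a-q\|_2\le CR\eps,\qquad\|g_a\|_\infty\le CR,\qquad
\|g_a\|_{\hh_\tau}\le CR\eps^{-d/(2\beta)} .
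\]
\end{lemma}

\begin{proof}
Extend $q$ to $\R^d$ by Fact~\ref{fact:ext}. Fix a smooth even function
$\chi:\R^d\to[0,1]$, equal to $1$ for $|\omega|\le1$ and to $0$ for
$|\omega|\ge2$. Define $\theta$ by
$\FT\theta(\omega)=\chi(\omega/\sqrt\tau)\FT q(\omega)$. It is the convolution of
$q$ with a kernel whose $L^1$ norm does not depend on $\tau$, so
$\|\theta\|_\infty\le CR$. By Plancherel's identity and \eqref{eq:fourier},
\begin{align*}
\|\theta-q\|_2^2&\le C\int_{|\omega|\ge\sqrt\tau}|\FT q|^2
\le CR^2\tau^{-\beta}=CR^2\eps^2,\\
\|\theta\|_{\hh_\tau}^2&\le e(4\pi\tau)^{d/2}\int|\FT q|^2\le CR^2\eps^{-d/\beta}.
\end{align*}
Let $g_a$ be the orthogonal projection of $\theta$ in $\hh_\tau$ onto the span of
the $\phi(\xt_i)$. Then $\|g_a\|_{\hh_\tau}\le\|\theta\|_{\hh_\tau}$, and
$\theta-g_a$ vanishes at the centers by the reproducing property.
Lemma~\ref{lm:zeros} gives
$\|\theta-g_a\|_\infty\le3\gamma\|\theta\|_{\hh_\tau}\le CR\eps$. So $g_a$
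inherits the three bounds from $\theta$.
\end{proof}

\section{Analysis of the sampling algorithm}\label{app:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Rectangles of zero mass almost surely receive no point and can be ignored. For a
leaf $T$, put $\pi_T=I(T)/I(Q)$. The probability that the leaves receive given
numbers $N_T$ of points is the product of the binomial probabilities at the
bisections. This product telescopes to $N!\prod_T\pi_T^{N_T}/N_T!$. After the
shuffle, the $N!/\prod_TN_T!$ sequences of leaves with these counts are equally
likely. Thus a sequence $(T_1,\dots,T_N)$ has probability $\prod_i\pi_{T_i}$.
Given this sequence, the points are independent and uniform in their leaves, so
they are i.i.d.\ with density $p_{Q,\rho}$.

A side is bisected only while it exceeds $\rho$, so each point passes through $D$
bisections. Each bisection needs one new integral, since $I(Q_2)=I(Q)-I(Q_1)$.
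\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variation}]
The two densities give the same mass to each leaf, and leaves have diameter at
most $\sqrt d\rho$. This bounds $\mathbb W_1$. By continuity, the average of $f$
over a leaf $T$ equals $f(z)$ for some $z\in\overline T$. On $T$, we have
$|f-f(z)|\le\Lip_\infty(f)\rho$ and
$|\sqrt f-\sqrt{f(z)}|\le\Lip_\infty(\sqrt f)\rho$. Integrate the first inequality
and the square of the second, sum over the leaves, and divide by $I(Q)$.
\end{proof}

\section{Analysis of the general method}\label{app:general}

Here $\lambda=\gamma^2$. For $u\in\hh_{2\tau}$, define
\[
\|u\|_\lambda^2=\|u\|_2^2+\lambda\|u\|_{\hh_{2\tau}}^2,\qquad
\xi(u)=\frac{2^d}n\sum_{i=1}^np(x_i)u(x_i)-\int_\xx pu .
\]

\begin{lemma}\label{lm:noise}
Under \eqref{eq:n}, with probability at least $1-\delta$, we have
$|\xi(u)|\le CS\eps\|u\|_\lambda$ for all $u\in\hh_{2\tau}$.
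\end{lemma}

\begin{proof}
Let $\kappa_x$ represent evaluation at $x\in\xx$ in the Hilbert space
$(\hh_{2\tau},\|\cdot\|_\lambda)$. Let $w=(\sum_jv_j^2)^{1/2}$, where $(v_j)$ is
an $L^2(\xx)$-orthonormal basis of $V$. Note that $\int_\xx w^2=\dim V$.

If $\|u\|_\lambda\le1$, then $|u(x)|\le\|u\|_{\hh_{2\tau}}\le1/\gamma$. Moreover,
Lemma~\ref{lm:taylor} gives $v\in V$ with $\sup_\xx|u-v|\le1$. Then
$\|v\|_2\le1+2^{d/2}$, so $|u(x)|\le1+Cw(x)$ by Cauchy--Schwarz. Taking the
supremum over $u$,
\[
\|\kappa_x\|_\lambda\le\min\big(1/\gamma,\ 1+Cw(x)\big).
\]
For $x$ uniform on $\xx$, the vector $\zeta=2^dp(x)\kappa_x$ therefore satisfies
$\|\zeta\|_\lambda\le CS/\gamma$ and
$\E\|\zeta\|_\lambda^2\le CS^2\eps^{-d/\beta}L^d$. The functional $\xi$ is
represented by $\frac1n\sum_i\zeta_i-\E\zeta$. By \eqref{eq:n},
$\log(2/\delta)/n\le\eps^{2+d/\beta}L^{-d}$, so both terms in
Fact~\ref{fact:bern} are at most $CS\eps$.
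\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Since $\mathbb S^m_+$ is a cone, multiplying $f_p$ by a positive number multiplies
the solution of \eqref{eq:sdp} by that number. This changes neither $\phat$ nor
$\Ahat/\Zhat$, so we may assume $f_p=2^dp/n$. Up to an additive constant, the
objective is then
\[
\mathcal E(A)^2-2\xi(f_A),\qquad\text{where}\quad
\mathcal E(A)=\big(\|f_A-p\|_2^2+\lambda\|A\|_K^2\big)^{1/2}.
\]
The events of Lemmas~\ref{lm:zeros} and~\ref{lm:noise} hold together with
probability at least $1-2\delta$. We work on their intersection.

\emph{1. A good candidate.} Write $p=\sum_jq_j^2$ with
$\sum_j\|q_j\|_{\Wt}^2\le2S$. Take $a_j$ from Lemma~\ref{lm:approx} applied to
$q_j$, and put $A_*=\sum_ja_ja_j^\top$. Then
\[
\mathcal E(A_*)\le\sum_j\Big(\|g_{a_j}-q_j\|_2\,\|g_{a_j}+q_j\|_\infty
+\gamma\|g_{a_j}\|_{\hh_\tau}^2\Big)\le CS\eps .
\]

\emph{2. Comparison.} By \eqref{eq:norm} and the triangle inequality,
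$\|f_{\Ahat-A_*}\|_\lambda\le\mathcal E(\Ahat)+\mathcal E(A_*)$. The optimality of
$\Ahat$ and Lemma~\ref{lm:noise} give
\[
\mathcal E(\Ahat)^2-\mathcal E(A_*)^2\le2\xi(f_{\Ahat-A_*})
\le CS\eps\big(\mathcal E(\Ahat)+\mathcal E(A_*)\big).
\]
Hence $\mathcal E(\Ahat)\le\mathcal E(A_*)+CS\eps\le CS\eps$. In particular,
$\|\fhat-p\|_1\le CS\eps$ and $\|\Ahat\|_K\le CS\eps^{-d/\beta}$.

\emph{3. Normalization.} We have $|\Zhat-1|\le\|\fhat-p\|_1\le CS\eps$. With
$\eps_0=\min(1/e,1/(2CS))$, this gives $\Zhat\ge1/2$ and the bound on
$\|\Ahat\|_K/\Zhat$. Finally,
$\|\phat-p\|_1\le|1-\Zhat|+\|\fhat-p\|_1\le CS\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The operator norm is at most the Frobenius norm, so
Proposition~\ref{prop:general} gives
$\Lipt(\Ahat)/\Zhat\le CS\eps^{-(d+1)/\beta}$. This is the lower bound on
$\rho^{TV}_\eps$. By \eqref{eq:rho} and $S\ge1$, either choice of $\rho$ gives
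$d_{TV}(\phat,\psample)\le CS\eps$. The error bound follows from the triangle
inequality.

By Theorem~\ref{thm:law}, the samples are i.i.d.\ and require at most
$2dm^2(1+Nd\lceil\log_2(2/\rho)\rceil)$ calls to $\erf$. In both cases
$1\le\log(1/\rho)=O(L)$. Substituting
$m=O(\eps^{-d/\beta}L^d\log\frac1{\eps\delta})$ gives \eqref{eq:cost}.
\end{proof}

\section{Analysis of the rank one method}\label{app:rankone}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:rankone}]
Since $\ghat$ is linear in $g_p$, we may assume $g_p=q$. Condition on centers in
the event of Lemma~\ref{lm:zeros}, and take $g=g_a$ and $\theta$ from
Lemma~\ref{lm:approx} and its proof. Steps 1 and 2 each fail with probability at
most $\delta$.

\emph{1. Empirical error of $g$.} We have
$\|g-q\|_\infty\le CR\eps^{1-d/(2\beta)}$. For $\beta\le d/2$, this follows from
$\|g\|_\infty\le CR$. For $\beta>d/2$, combine $\|g-\theta\|_\infty\le CR\eps$
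with the Cauchy--Schwarz bound
$\|\theta-q\|_\infty\le\int_{|\omega|\ge\sqrt\tau}|\FT q|\le CR\tau^{(d-2\beta)/4}$.
So $\zeta=(g-q)(x)^2$ is bounded by $U=CR^2\eps^{2-d/\beta}$, with
$\E\zeta\le CR^2\eps^2$ and $\E\zeta^2\le U\E\zeta$. Fact~\ref{fact:bern} and
\eqref{eq:n1} give $\|g-q\|_n\le CR\eps$.

\emph{2. Empirical norm on $V$.} This is the usual stability argument for least
squares \cite{CDL}. For a cell $Q$, let $b(x)$ list the $L^2(Q)$-orthonormal
tensor Legendre polynomials in $\PP$, extended by zero outside $Q$. On $[0,1]$,
the normalized Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$, so
$|b|^2\le s^{2d}/|Q|$. The matrix $\zeta=2^db(x)b(x)^\top$ has mean the identity,
with $\|\zeta\|_F\le Bs^{2d}$ and $\E\|\zeta\|_F^2\le Bs^{3d}$. Apply
Fact~\ref{fact:bern} to each cell at level $\delta/B$. If $C_2$ is large enough,
all the empirical means are within $1/2$ of the identity. Summing over the cells,
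$\|v\|_2^2\le2^{d+1}\|v\|_n^2$ for all $v\in V$.

\emph{3. Comparison.} The objective \eqref{eq:ls} is at most $CR^2\eps^2$ at $g$,
hence also at $\ghat$. Thus $u=\ghat-g$ satisfies $\|u\|_n\le CR\eps$, and both
$\ghat$ and $u$ have $\hh_\tau$ norm at most $CR\eps^{-d/(2\beta)}$.
Lemma~\ref{lm:taylor} gives $v\in V$ with $\sup_\xx|u-v|\le CR\eps$. Step 2 then
gives $\|u\|_2\le CR\eps$, and so $\|\ghat-q\|_2\le CR\eps$. As $\|q\|_2=1$, we
have $\|\ghat\|_2\ge1/2$ for $\eps\le\eps_0=\min(1/e,1/(2CR))$. Finally,
\[
H(\phat,p)\le\big\|\ghat/\|\ghat\|_2-q\big\|_2\le2\|\ghat-q\|_2\le CR\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
The second bound of Proposition~\ref{prop:rankone} gives the lower bound on
$\rho_\eps^H$. By \eqref{eq:rho} and $R\ge1$, either choice of $\rho$ gives
$H(\phat,\psample)\le CR\eps$. Conclude as for Theorem~\ref{thm:main}.
\end{proof}

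\subsection{A lower bound on the number of evaluations}\label{app:lower}

We use the classical construction by bump functions \cite{Novak}. Fix a smooth,
odd, non-zero function $\psi$ with compact support in $\xx$ and $|\psi|\le1/2$.
Let $\ell=\lceil(2n)^{1/d}\rceil$, and split $\xx$ into $\ell^d$ equal cubes with
midpoints $z_j$. For signs $\alpha_j$ and $r\in[0,1]$, set
\[
G_\alpha(x)=1+r\ell^{-\beta}\sum_j\alpha_j\psi(\ell(x-z_j)),\qquad
q_\alpha=G_\alpha/\|G_\alpha\|_2 .
\]
Changing a sign reflects $G_\alpha$ within one cube. So neither $\|G_\alpha\|_2$
nor $R(r)=\|q_\alpha\|_{\Wt}$ depends on $\alpha$. We have $R(0)=1+2^{-d/2}$ and,
uniformly in $\ell$, $R(r)\le R(0)+Cr$. Also $R(1)\ge R_*$ for a constant
$R_*>R(0)$, because $\|q_\alpha\|_2=1$, $\|q_\alpha\|_\infty\ge2^{-d/2}$ and
$\|\partial_1^\beta q_\alpha\|_2\ge cr$. By continuity we can choose $r\ge c$ with
$R(r)=R_*$. The norm of $q_\alpha$ is then independent of $n$.

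Draw the signs independently and uniformly. At least half of the cubes contain no
evaluation point. Flipping all signs on these cubes preserves the data and the law
of $\alpha$, and moves $q_\alpha^2$ by at least $c\ell^{-\beta}$ in Hellinger
distance. Hence, for any estimator based on these evaluations, there is an
$\alpha$ for which its error is at least $cn^{-\beta/d}$ with probability at least
$1/2$.

Now take $\delta=1/8$, so that $1-3\delta>1/2$, and $n$ of order $\eps^{-2\nu}$
with $\nu<d/(2\beta)$. Then $n^{-\beta/d}/\eps\to\infty$ as $\eps\to0$, which
excludes an error bound $CR_*\eps$ holding with probability $1-3\delta$.

\end{document}
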